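# Profile Maximum Likelihood for Arbitrary Permutation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every permutation group $G$ on an alphabet of $K$ symbols defines a profile maximum likelihood (PML) estimator, which maximizes the probability of the $G$-orbit of the empirical distribution. The trivial group gives the empirical distribution. The symmetric group gives the usual PML, which estimates the entropy and the sorted distribution from $o(K)$ samples. We ask how much symmetry this improvement requires. For transitive groups the answer depends only on the order of the group: there is a phase transition at $n\asymp K|G|^{2/K}$ samples. Well below it, the worst-case sorted $L_1$ error and entropy bias of the PML are of smaller order than those of the empirical distribution. Above it they are of the same order. For arbitrary groups we show that the standard sufficient condition for sublinear sample complexity, a subexponential number of fingerprints, is also necessary. The proofs rest on a sharp bound for the number of orbits of a permutation group on colorings.

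## I. Introduction

The outcome of maximum likelihood depends on which statistic one takes the likelihood of. For a distribution on $K$ symbols, the likelihood of the sample is maximized by the empirical distribution, which needs order $K$ samples to estimate the entropy. The likelihood of the sample with its labels removed is maximized by the PML distribution [2], which needs only order $K/\log K$ samples [3]. This is optimal [4]–[6].

Pavlichin, Jiao and Weissman [1] observed that removing labels is one instance of passing to the orbits of a group. Given $n$ samples with empirical distribution $\hat p$, any group $G$ of permutations of the alphabet $\mathcal X$ defines an estimator

$$p^*\in\operatorname*{argmax}_p\ \sum_{g\in G}\ \prod_{x\in\mathcal X}p_x^{\,n\hat p_{g(x)}}. \tag{1}$$

They examined three actions: relabeling one distribution, relabeling $D$ distributions simultaneously, and permuting the rows and columns of a joint distribution. The argument of [3] covers the first two, because they have subexponentially many orbits. It says nothing about the third.

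This suggests a question about all groups at once. *For which $G$, and at which sample sizes, is (1) better than the empirical distribution?* We measure performance on the entropy and the sorted probability vector, since these are invariant under every $G$. Our results are as follows.

1. For transitive $G$ the transition occurs at $n\asymp K|G|^{2/K}$. Put $\Lambda=\log\big(e+K|G|^{2/K}/\max(n,K)\big)$. The PML has sorted $L_1$ error $O(\sqrt{K/(n\Lambda)})$ and entropy bias $O(K/(n\Lambda))$. For every such group, once $n$ exceeds a constant multiple of $K|G|^{2/K}$, the worst-case values have order $\sqrt{K/n}$ and $K/n$, as they do for the empirical distribution.

2. For arbitrary groups, the PML has sample complexity $o(K)$ at every fixed accuracy if and only if $O(K)$ samples produce only $e^{o(K)}$ orbits. We give an equivalent condition in terms of group orders. For transitive groups it reads $|G|^{1/K}\to\infty$, and then $O(K^2/\log|G|)$ samples suffice.

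3. A transitive group has at most $\exp\big(O(K\rho\log(e+1/\rho))\big)$ orbits on colorings with $\rho|G|^{1/K}$ colors. We prove a version for all groups, which extends the Hardy–Ramanujan bound on the number of fingerprints up to a logarithm in the exponent.

4. As an application, we give a guarantee for the row–column PML of [1] in estimating mutual information.

Section II reviews earlier work. Section III introduces the relevant invariant of $G$ and counts orbits. Section IV gives two properties of the PML distribution, and Section V states the statistical results. The proofs are in the appendices.

## II. Profile maximum likelihood and the counting argument

Throughout, $K=|\mathcal X|\ge2$ and logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line. Groups act on vectors by $(gv)_x=v_{g^{-1}(x)}$. We write $N=n\hat p$ for the vector of counts, $H$ for entropy, and
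$$\ell(p,q)=\min_{\sigma\in\mathcal S_{\mathcal X}}\|\sigma p-q\|_1$$
for the sorted $L_1$ loss.

**Definition 1.** The *$G$-fingerprint* of the sample is the orbit $GN$. A *$G$-PML distribution* $p^*$ is a maximizer of $\mathbb P_p(GN)$ over all distributions $p$ on $\mathcal X$, chosen as a function of $GN$. We write $T_G(m)$ for the number of $G$-orbits of vectors in $\mathbb N^{\mathcal X}$ with sum at most $m$.

This agrees with (1). Our results hold for every choice of maximizer.

Suppose some estimator based on the fingerprint has error at most $\varepsilon$ except with probability $\delta$, uniformly in $p$. The counting argument of Acharya, Das, Orlitsky and Suresh [3], stated for general statistics in [1, Theorem 1], shows that the PML plug-in has error at most $2\varepsilon$ except with probability $O(\delta\,T_G(n))$. For the symmetric group $T_G(n)=e^{O(\sqrt n)}$. Guarantees for a fixed number $D$ of distributions follow in the same way [1], [7], [8].

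More is known for the symmetric group. Han, Jiao and Weissman [9] showed that the minimax sorted $L_1$ risk has order $\sqrt{K/(n\log n)}$ for $K/\log K\lesssim n\le K^{3-\varepsilon}$, with a transition near $n=K^3$. Han and Shiragur [10] proved that the PML attains this rate, and Han [11] proved limitations of plug-in estimators beyond the transition. We know of no published analysis of (1) for a general group.

## III. Discrete distributions up to a group action

### A. The order of a group per symbol

For a $G$-invariant set $A\subseteq\mathcal X$, let $G^A$ be the permutation group that $G$ induces on $A$. Define

$$R=R(G)=\min_{A\ne\emptyset\ \text{invariant}}|G^A|^{1/|A|},\qquad \bar R=|G|^{1/K}. \tag{2}$$

Then $1\le R\le\bar R\le K$. We call $G$ *balanced* if $R=\bar R$. Every transitive group is balanced, as is every group in the table below. The last column is the transition point established in Section V.

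| Action | $K$ | Order of $R$ | Order of $KR^2$ |
|---|---|---|---|
| $\mathcal S_K$ on symbols | $K$ | $K$ | $K^3$ |
| $\mathcal S_M$ on the rows of an $M\times D$ table | $MD$ | $M^{1/D}$ | $DM^{1+2/D}$ |
| $\mathcal S_M\times\mathcal S_D$ on rows and columns, $D\le M$ | $MD$ | $M^{1/D}$ | $DM^{1+2/D}$ |
| $\mathcal S_d\wr\mathcal S_M$ on $M$ classes of $d$ symbols | $Md$ | $dM^{1/d}$ | $d^3M^{1+2/d}$ |
| $\mathcal S_M$ on unordered pairs | $\binom M2$ | $1$ | $M^2$ |

The second action gives the $D$-dimensional fingerprint of [1], with the $D$ sample sizes random. The implied constants are absolute, so $D$ and $d$ may grow.

### B. The number of fingerprints

Let $\operatorname{cyc}(g)$ be the number of cycles of $g$, including fixed points. For real $k>0$ put

$$s_G(k)=\frac1{|G|}\sum_{g\in G}k^{\operatorname{cyc}(g)}. \tag{3}$$

For integer $k$ this is the number of orbits on $k$-colorings of $\mathcal X$, by Burnside's lemma. The identity alone contributes $(k/\bar R)^K$, so the count is exponential once $k\ge2\bar R$. For balanced groups, the next theorem shows that it is subexponential whenever $k=o(\bar R)$.

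Let $\varphi(\rho)=\rho\log(e+1/\rho)$. This function is increasing, and $\varphi(a\rho)\le a\varphi(\rho)$ for $a\ge1$.

**Theorem 1.** *For every permutation group $G$, every $\rho>0$ and every $m\ge K/R$,*

$$\log s_G(\rho R)\le CK\varphi(\rho), \tag{4}$$

$$\log T_G(m)\le CK\varphi\Big(\sqrt{m/(KR)}\Big). \tag{5}$$

The proof is in Appendix A.

Bound (4) is sharp. For $G=\mathcal S_d^{K/d}$ we have $R\asymp d$ and $s_G(k)=\binom{k+d-1}{d}^{K/d}$, so the two sides have the same order for $2\le k\le d$.

Two results in group theory are close to Theorem 1. Babai and Pyber [12] proved that a group without large alternating composition factors has exponentially many orbits on subsets. Duyan, Halasi and Maróti [13] proved that a transitive group has a coloring with trivial stabilizer that uses at most $48|G|^{1/K}$ colors. Our induction borrows the decomposition by minimal blocks and linked alternating groups used in [13], [14]. The additional step is to treat the orbits of a linked group as new colors.

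## IV. Properties of the PML distribution

Write $t=np$ and $t^*=np^*$. For $u\in[0,\infty)^{\mathcal X}$, let $\pi_u$ be the law of independent Poisson variables with means $u_x$. Put
$$\operatorname{kl}(j,s)=j\log(j/s)-j+s,\qquad \operatorname{kl}(0,0)=0.$$
We use the elementary bounds $(\sqrt j-\sqrt s)^2\le\operatorname{kl}(j,s)\le(j-s)^2/s$.

Given the sample, let $Y$ be a random element of $GN$ with law
$$Q(y)=\mathbb P_{p^*}(y)/\mathbb P_{p^*}(GN).$$
Thus $Y$ is a relabeling of the counts, drawn from the posterior under $p^*$.

**Lemma 1.** *For every fingerprint, every $x\in\mathcal X$ and every $\theta\in\mathbb R$,*

$$\mathbb E_Q\,e^{\theta Y_x}\le\exp\big(t^*_x(e^\theta-1)\big). \tag{6}$$

*Consequently,*

$$\mathbb E_QY_x=t_x^*,\qquad \operatorname{Var}_QY_x\le t^*_x,\qquad Q\big(\operatorname{kl}(Y_x,t_x^*)\ge v\big)\le2e^{-v}, \tag{7}$$

$$n\big(H(p^*)-H(\hat p)\big)=\sum_x\mathbb E_Q\operatorname{kl}(Y_x,t_x^*). \tag{8}$$

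The first identity in (7) is the fixed point equation of the EM iteration in [1, Appendix D]. Binomial and Poisson variables also satisfy (6), and hence (7), with their own means. The counterpart of (8) for the true distribution is

$$n\big(H(p)-H(\hat p)\big)=\sum_x\operatorname{kl}(N_x,t_x)-W,\qquad W=-\sum_xN_x\log p_x-nH(p). \tag{9}$$

Here $W$ is a sum of $n$ centered i.i.d. terms, and $\mathbb EW^2\le n\sum_xp_x\log^2p_x\le Cn\log^2K$.

The second property says that $Y$ behaves like a fresh sample from a rounding of $p^*$. Rounding the PML to reduce the cost of counting is an idea of [10]. Fix $\eta\in(0,1]$ and put
$$n_+=\max(n,K),\qquad U_x=\eta^2\big(\lfloor\sqrt{t^*_x}/\eta\rfloor+1\big)^2.$$
By Cauchy–Schwarz, the integers $\lfloor\sqrt{t^*_x}/\eta\rfloor$ sum to at most $\sqrt{Kn_+}/\eta$. Replacing $p^*$ by $gp^*$, with $g\in G$, changes none of the losses we study. We may therefore assume that $U$ takes at most $T_G(\sqrt{Kn_+}/\eta)$ values. Define

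$$\Delta=\log T_G\big(\sqrt{Kn_+}/\eta\big)+4\eta^2K+\log(e\sqrt n). \tag{10}$$

**Lemma 2.** *For every true distribution $p$,*

$$\mathbb E\,\mathrm{KL}\big(P_{Y|U}\,\|\,\pi_U\big)\le\Delta,\qquad \mathbb E\,\mathrm{KL}\big(P_{N|U}\,\|\,\pi_t\big)\le\Delta. \tag{11}$$

Both lemmas are proved in Appendix B.

## V. Estimating symmetric functionals

### A. Below the transition

By Lemma 2, one multiset of counts resembles both a sample from $\pi_U$ and a sample from $\pi_t$. To conclude that the entries of $U$ and $t$ are close, we need nearly unbiased statistics of controlled size.

**Lemma 3.** *There is an absolute constant $C'\ge1$ such that the following hold for all $L\ge1$, with $B_L=e^{C'L}$. Below, $s\ge0$ is arbitrary and $J\sim\mathrm{Poi}(s)$.*

*(a) For each $1$-Lipschitz $f:[0,\infty)\to\mathbb R$ there is $h:\mathbb N\to\mathbb R$, independent of $s$, with*

$$|h(j)-f(j)|\le B_L\sqrt{j+1},\qquad |\mathbb Eh(J)-f(s)|\le C\big(\sqrt{s/L}+1/L\big). \tag{12}$$

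*(b) There is $w:\mathbb N\to\mathbb R$, independent of $s$, with*

$$|w(j)|\le B_L,\qquad \big|\mathbb E[\operatorname{kl}(J,s)-w(J)]\big|\le C/L. \tag{13}$$

Results of this kind with $L\asymp\log n$ were obtained by polynomial approximation in [5], [6], [10]. We need $L$ to be independent of $n$ and $K$. Appendix C gives a short proof by Gaussian deconvolution, in the spirit of [15].

**Theorem 2.** *Let $G$ be any permutation group, and let $\Lambda=\log(e+KR^2/n_+)$. For every $n\ge1$ and every $p$,*

$$\mathbb E\,\ell(p^*,p)\le C\sqrt{\frac K{n\Lambda}}, \tag{14}$$

$$|\mathbb EH(p^*)-H(p)|\le\frac{CK}{n\Lambda},\qquad \mathbb E|H(p^*)-H(p)|\le C\Big(\frac K{n\Lambda}+\frac{\log K}{\sqrt n}\Big). \tag{15}$$

*The bounds (15) also hold for the entropy of the marginal on any partition of $\mathcal X$ whose parts are permuted by $G$.*

The proof is in Appendix D.

At fixed accuracy, $O(K/\log(e+R))$ samples therefore suffice. For $G=\mathcal S_K$, (14) matches the lower bound of [9] in the range quoted in Section II, so the factor $\Lambda$ cannot be improved in general.

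### B. Above the transition

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every permutation group $G$ and every*

$$n\ge KR^2\,(e\bar R/R)^{C_0}, \tag{16}$$

*we have*
$$\sup_p\mathbb E\,\ell(p^*,p)\ge c\sqrt{\frac Kn},\qquad \sup_p\big(H(p)-\mathbb EH(p^*)\big)\ge c\,\frac Kn .$$

The proof is in Appendix E. It shows that, for a suitable random $p$, the PML nearly coincides with a relabeling of the empirical distribution.

For balanced groups, (16) reads $n\ge CK|G|^{2/K}$. Theorems 2 and 3 thus locate the transition for every balanced group.

### C. The groups with sublinear sample complexity

Define the *sample complexity* at accuracy $\varepsilon$ as the least $n_0$ such that the worst-case expected error is at most $\varepsilon$ for all $n\ge n_0$.

**Theorem 4.** *For any sequence of permutation groups with $K\to\infty$, the following are equivalent.*

1. *For each $\varepsilon>0$, the $G$-PML has sample complexity $o(K)$ for the entropy.*
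2. *For each $\varepsilon>0$, it has sample complexity $o(K)$ for the sorted $L_1$ loss.*
3. *For each $\lambda>0$, $T_G(\lambda K)=e^{o(K)}$.*
4. *For each $r>1$, the largest size of an invariant set $A$ with $|G^A|\le r^{|A|}$ is $o(K)$.*

*For transitive groups, condition 4 says that $|G|^{1/K}\to\infty$.*

The proof is in Appendix F.

For example, the $D$-dimensional PML on $M$ symbols is sublinear exactly when $D=o(\log M)$. The PML of $\mathcal S_d\wr\mathcal S_M$ is always sublinear, because $dM^{1/d}\ge\max(d,\log M)\ge\frac12\log K$. At fixed accuracy it needs $O(K/\log\log K)$ samples, whatever the values of $d$ and $M$.

### D. Mutual information

Let $G=\mathcal S_M\times\mathcal S_D$ act on a joint distribution, with $D\le M$. On unrestricted alphabets this action has $e^{(1+o(1))n\log n}$ fingerprints [1, Theorem 8], and no guarantee for it is given in [1].

The rows form an invariant partition, and so do the columns. Applying Theorem 2 to the three entropies that make up the mutual information $I$ gives
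$$\mathbb E|I(p^*)-I(p)|\le C\Big(\frac{MD}{n\Lambda}+\frac{\log(MD)}{\sqrt n}\Big).$$
At fixed accuracy, $O\big(MD/(1+D^{-1}\log M)\big)$ samples suffice. This is sublinear in the size of the table when $D=o(\log M)$.

**Remark.** We do not claim that $\Lambda$ is the exact gain for each individual group. We also leave open whether (14) holds for the finer loss $\min_{g\in G}\|gp^*-p\|_1$.

## Appendix A. Proof of Theorem 1 (the number of orbits)

We use three published results.

- **Praeger–Saxl [16].** A primitive group of degree $d$ that does not contain $\mathrm{Alt}(d)$ has order less than $4^d$.
- **Scott [17, p. 328].** Suppose a subgroup of a finite direct product of nonabelian simple groups projects onto every factor. Then it is a direct product of diagonal subgroups, one for each part of some partition of the factors. Each diagonal subgroup projects isomorphically onto every factor in its part.
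- **Edmonds [18].** Let $f$ be a nondecreasing submodular function on the subsets of a finite set, with $f(\emptyset)=0$. An ordering of the set defines a *greedy vector* with coordinates $f(I_i\cup\{i\})-f(I_i)$, where $I_i$ is the set of predecessors of $i$. If $a\ge0$ and $\sum_{i\in I}a_i\le f(I)$ for all $I$, then $a$ is coordinatewise at most a convex combination of greedy vectors.

### A. Normal subgroups of transitive groups

**Lemma 4.** *Let $\Gamma$ be transitive on $K\ge1$ points, let $G\trianglelefteq\Gamma$, and let $0<\rho\le1/256$. If $k$ is a positive integer with $k\le\rho|G|^{1/K}$, then $\log s_G(k)\le48K\varphi(\rho)$.*

*Proof.* We use induction on $K$, with $\rho$ fixed. For $K=1$ there is no such $k$. Let $K\ge2$ and put $r=|G|^{1/K}$.

*The reduction.* Let $\mathcal C$ be a $\Gamma$-invariant partition into classes of size $b\ge2$. Let $P\le G$ be normal in $\Gamma$, and suppose $P=\prod_{\Omega\in\mathcal C}P_\Omega$ with $P_\Omega$ supported on $\Omega$. Let $k'$ be the number of $P_\Omega$-orbits on $k$-colorings of $\Omega$. By transitivity, it does not depend on $\Omega$.

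The $P$-orbits on all $k$-colorings form a product of $K/b$ sets of size $k'$. The group $G$ acts on this product with $s_G(k)$ orbits. A point of the product fixed by $g$ is determined by one coordinate in each cycle of $g$ on $\mathcal C$. Burnside's lemma therefore gives
$$s_G(k)\le s_{G^{\mathcal C}}(k'),$$
where $G^{\mathcal C}$ is the group induced on $\mathcal C$. This group is normal in the transitive group $\Gamma^{\mathcal C}$. So the induction hypothesis finishes the proof whenever

$$k'\,\big/\,|G^{\mathcal C}|^{b/K}\le\rho. \tag{17}$$

Choose a block system $\mathcal B$ for $\Gamma$ whose block size $d\ge2$ is minimal, allowing a single block. The stabilizer in $\Gamma$ of a block acts primitively on that block. Let $G_0\trianglelefteq\Gamma$ be the kernel of the action of $G$ on $\mathcal B$.

*Case 1: $|G_0|\le16^K$.* Take $\mathcal C=\mathcal B$ and $P=1$, so that $k'=k^d$. The left side of (17) is at most $(16k/r)^d\le(16\rho)^2\le\rho$.

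*Case 2: $|G_0|>16^K$.* The groups induced by $G_0$ on the blocks all have the same order, which must exceed $16^d$. Hence $d>16$. By Praeger–Saxl, the primitive group on each block contains $\mathrm{Alt}(d)$. So does its nontrivial normal subgroup induced by $G_0$.

Thus $P=[G_0,G_0]$ induces exactly $\mathrm{Alt}(d)$ on every block. By Scott's lemma, $P$ is a product of diagonal subgroups $P_\Omega$. These are the minimal normal subgroups of $P$, so $\Gamma$ permutes them. Their supports form a $\Gamma$-invariant partition $\mathcal C$ whose classes consist of $D$ blocks each. Put $b=dD$.

Since $d>6$, every automorphism of $\mathrm{Alt}(d)$ is induced by $\mathcal S_d$. We can therefore identify each $\Omega$ with $[d]\times[D]$ so that $P_\Omega=\mathrm{Alt}(d)$ acts on the first coordinate. The centralizer of $P_\Omega$ in $\mathcal S_\Omega$ is $\mathcal S_D$, and its normalizer is $\mathcal S_d\times\mathcal S_D$. The kernel of $G$ on $\mathcal C$ normalizes each $P_\Omega$, and $G_0$ in addition preserves each block. Hence
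$$|G^{\mathcal C}|^{b/K}\ge\frac{r^b}{d!\,D!},\qquad 16^K<|G_0|\le(d!)^{K/b}\le d^{K/D}.$$
The second chain gives $d>16^D>D$, and so $D!\le d^D\le2^b$.

Put $q=k^D$ and $y=\max(k,d^{1/D})/r$. A coloring of $\Omega$ is a $d$-tuple over $q$ symbols, so
$$k'\le2\binom{q+d-1}{d}\le\frac{2(q+d)^d}{d!}.$$
The left side of (17) is therefore at most $2(q+d)^dD!/r^b\le(8y)^b$.

Suppose $y\le1/16$. Since also $y\le dk/r\le b\rho$ and $b>16$, we get $(8y)^b\le8b\rho\,2^{1-b}\le\rho$. So (17) holds.

Suppose instead $y>1/16$. Then $y=d^{1/D}/r$, because $k/r\le1/256$. Hence $q/d=(k/(ry))^D\le16\rho$, and
$$\log k'\le\log2+q\log\big(e(1+d/q)\big)\le3d\,\varphi(q/d)\le48d\,\varphi(\rho).$$
The claim now follows directly from $s_G(k)\le s_P(k)=(k')^{K/b}$. ∎

### B. Arbitrary groups

For any $A\subseteq\mathcal X$, let $G_{(A)}$ be its pointwise stabilizer and put $\iota(A)=\log[G:G_{(A)}]$. This function is nondecreasing. It is submodular, because $G_{(A)}G_{(B)}\subseteq G_{(A\cap B)}$ and $G_{(A)}\cap G_{(B)}=G_{(A\cup B)}$. For invariant $A$ it equals $\log|G^A|$.

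Let $O_1,O_2,\dots$ be the orbits of $G$ on $\mathcal X$, and let $\operatorname{cyc}_i(g)$ count the cycles of $g$ in $O_i$. Assume first that $\rho\le1/512$. The function
$$\Phi(a)=\log\Big(\frac1{|G|}\sum_{g\in G}\prod_i\big(\rho\,e^{a_i/|O_i|}\big)^{\operatorname{cyc}_i(g)}\Big)$$
is convex and nondecreasing. At $a_i=|O_i|\log R$ it equals $\log s_G(\rho R)$. By (2), this vector satisfies the hypothesis of Edmonds' theorem for $f(I)=\iota(\bigcup_{i\in I}O_i)$. It therefore suffices to bound $\Phi$ at each greedy vector.

A greedy vector has $a_i=\log|G_i|$, where $G_i$ is the group induced on $O_i$ by the pointwise stabilizer of the earlier orbits. Note that $G_i\trianglelefteq G^{O_i}$. Put $k_i=\lceil\rho|G_i|^{1/|O_i|}\rceil$.

By Burnside's lemma, $e^{\Phi(a)}$ is at most the number of $G$-orbits on colorings that use $k_i$ colors on $O_i$. Such a coloring can be brought to a normal form one orbit at a time, using $G_i$ on $O_i$ without disturbing the earlier orbits. Hence
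$$\Phi(a)\le\sum_i\log s_{G_i}(k_i).$$
Terms with $k_i=1$ vanish. Otherwise $k_i\le2\rho|G_i|^{1/|O_i|}$, and Lemma 4 applies with $2\rho$. Thus $\Phi(a)\le96K\varphi(\rho)$.

For $\rho>1/512$, use $s_G(\rho R)\le(512\rho)^Ks_G(R/512)$. This proves (4).

Finally, let $0<z<1$. A permutation $g$ fixes at most $z^{-m}(1-z)^{-\operatorname{cyc}(g)}$ vectors in $\mathbb N^{\mathcal X}$ with sum at most $m$. Taking $z=k/(k+1)$ and averaging over $g$ gives

$$\log T_G(m)\le m/k+\log s_G(k+1)\qquad(k>0). \tag{18}$$

Choose $k=\rho R$ with $\rho=\sqrt{m/(KR)}$. Then $k\ge1$, $m/k=K\rho$ and $k+1\le2\rho R$. So (5) follows from (4). ∎

## Appendix B. Proofs of Lemmas 1 and 2 (properties of the PML)

*Proof of Lemma 1.* For nonzero $u\in[0,\infty)^{\mathcal X}$,
$$\pi_u(GN)=\mathbb P\big(\mathrm{Poi}(\|u\|_1)=n\big)\;\mathbb P_{u/\|u\|_1}(GN).$$
Both factors are maximized at $u=t^*$. Multiplying the coordinate $t^*_x$ by $e^\theta$ multiplies $\pi_{t^*}(GN)$ by
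$$\mathbb E_Qe^{\theta Y_x}\cdot\exp\big(-t_x^*(e^\theta-1)\big).$$
This factor is at most $1$, which is (6).

The two sides of (6) agree at $\theta=0$. Comparing their first and second derivatives there gives the mean and the variance. Chernoff's bound gives $Q(Y_x\ge j)\le e^{-\operatorname{kl}(j,t_x^*)}$ for $j\ge t_x^*$, and the same bound for $Q(Y_x\le j)$ when $j\le t^*_x$. This proves (7).

By the mean identity, the right side of (8) equals $\mathbb E_Q\sum_xY_x\log Y_x-\sum_xt^*_x\log t_x^*$. Since $Y$ is a rearrangement of $N$, this equals the left side. ∎

*Proof of Lemma 2.* The vector $Y$ determines the fingerprint, and hence $p^*$ and $U$. With $p^*$ the PML of the fingerprint $Gy$,
$$\mathbb P(Y=y)=\mathbb P_p(Gy)\,\frac{\mathbb P_{p^*}(y)}{\mathbb P_{p^*}(Gy)}\overset{(a)}{\le}\mathbb P_{p^*}(y)\overset{(b)}{\le}e\sqrt n\,\pi_{t^*}(y).$$
Here (a) is the definition of the PML, and (b) uses $\mathbb P(\mathrm{Poi}(n)=n)\ge1/(e\sqrt n)$. Writing $H(U)$ for the entropy of the law of $U$, we obtain
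$$\mathbb E\,\mathrm{KL}(P_{Y|U}\|\pi_U)\le H(U)+\log(e\sqrt n)+\mathbb E\log\frac{\pi_{t^*}(Y)}{\pi_U(Y)}.$$
Since $\mathbb E_QY=t^*$, the last term equals $\mathbb E\sum_x\operatorname{kl}(t^*_x,U_x)$. Because $0<\sqrt{U_x}-\sqrt{t^*_x}\le\eta$,

$$\operatorname{kl}(t_x^*,U_x)\le(U_x-t^*_x)^2/U_x\le4\eta^2. \tag{19}$$

Also $H(U)\le\log T_G(\sqrt{Kn_+}/\eta)$. This proves the first bound.

For the second, $U$ is a function of $N$, and $\mathbb P_p(N)\le e\sqrt n\,\pi_t(N)$. So its left side is at most $H(U)+\log(e\sqrt n)$. ∎

## Appendix C. Proof of Lemma 3 (nearly unbiased statistics)

Let $S_j$ be a sum of $j+1$ independent standard exponential variables, independent of $J$. Let $\zeta$ be a centered Gaussian vector in $\mathbb R^2$ with covariance $\frac12I$. If $J\sim\mathrm{Poi}(s)$ and $|z|^2=s$, then $S_J$ has the law of $|z+\zeta|^2$. Indeed, both have Laplace transform $(1+a)^{-1}e^{-sa/(1+a)}$.

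Fix a real radial Schwartz function $\psi$ on $\mathbb R^2$ whose Fourier transform equals $1$ near the origin and vanishes outside the unit disc. Put $\psi_L(v)=L\psi(\sqrt L\,v)$, and define a radial kernel $\kappa$ by
$$\hat\kappa(\omega)=e^{|\omega|^2/4}\,\hat\psi(\omega/\sqrt L).$$
The convolution of $\kappa$ with the density of $\zeta$ is $\psi_L$. Differentiating at $\omega=0$ gives
$$\textstyle\int\psi=\int\kappa=1,\qquad\int|v|^2\psi=0,\qquad\int|v|^2\kappa=-1.$$
The derivatives of $\hat\kappa$ of order at most $8$ are bounded by $e^{CL}$ and supported in a disc of radius $\sqrt L$. Hence $(1+|v|^2)^4|\kappa(v)|\le e^{CL}$, and so $\int(1+|v|^2)^2|\kappa|\le e^{CL}$.

Given $f$ of polynomial growth, put $F(z)=f(|z|^2)$. Define $\tilde f$ and $h$ by
$$\tilde f(|z|^2)=(F*\kappa)(z),\qquad h(j)=\mathbb E\tilde f(S_j).$$
Then

$$\mathbb Eh(J)=\mathbb E(F*\kappa)(z+\zeta)=(F*\psi_L)(z),\qquad|z|^2=s. \tag{20}$$

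*Part (a).* We have $|F(z+v)-F(z)|\le2|z||v|+|v|^2$. Integrating against $|\psi_L|$ and using (20) gives the second bound in (12). Integrating against $|\kappa|$ gives $|\tilde f(s)-f(s)|\le e^{CL}(1+\sqrt s)$. The first bound follows, since $\mathbb E\sqrt{S_j}\le\sqrt{j+1}$ and $\mathbb E|S_j-j|\le1+\sqrt{j+1}$.

*Part (b).* Take $f(s)=s\log s$ and $w=f-h$. Then
$$\mathbb E[\operatorname{kl}(J,s)-w(J)]=\mathbb Eh(J)-f(s).$$
Let $|z|^2=s$. The Fourier series of $\log|z+v|^2$ on the circle $|v|^2=a$ shows that the mean of $F(z+v)$ on this circle is
$$(s+a)\log\max(s,a)+2\min(s,a).$$
Subtract $s\log s+a\log(1+s)$. For $a\le s$ the remainder is $2a-a\log(1+1/s)$. For $a>s$ it is $s\log(a/s)+a\log\frac a{1+s}+2s$. In both cases its absolute value is at most $2(1+a)^2$. So every radial Schwartz kernel $\chi$ with integral $1$ satisfies

$$\Big|(F*\chi)(z)-F(z)-\log(1+|z|^2)\int|v|^2\chi\Big|\le2\int(1+|v|^2)^2|\chi|. \tag{21}$$

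With $\chi=\psi$ this gives $|F*\psi-F|\le C$. Now $F(z/\sqrt L)=(F(z)-|z|^2\log L)/L$, and convolution with $\psi$ preserves $|z|^2$. Rescaling gives $|F*\psi_L-F|\le C/L$. By (20), this is the second bound in (13).

With $\chi=\kappa$, (21) gives $\tilde f(s)=s\log s-\log(1+s)+O(e^{CL})$. The digamma function $\Psi$ satisfies $\log a-1/a\le\Psi(a)\le\log a$. Therefore
$$\mathbb ES_j\log S_j=(j+1)\Psi(j+2)=(j+1)\log(j+1)+O(1),$$
$$\Psi(j+1)\le\mathbb E\log(1+S_j)\le\log(j+2).$$
Hence $h(j)=j\log(j+1)+O(e^{CL})=f(j)+O(e^{CL})$, which is the first bound in (13). ∎

## Appendix D. Proof of Theorem 2 (upper bounds)

We first record bounds that hold for every group. By (7), $\mathbb E_Q\|Y-t^*\|_1\le\sqrt{nK}$, and likewise $\mathbb E\|N-t\|_1\le\sqrt{nK}$. Each $\operatorname{kl}$ term in (8) and (9) has mean at most $1$. Therefore

$$\text{(14) and (15) hold with }\Lambda\text{ replaced by }1. \tag{22}$$

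**Proposition 1.** *There is an absolute constant $C_1$ with the following property. If $L\ge1$ and $\Delta\le Ke^{-C_1L}$ for some $\eta\in(0,1]$, then (14) and (15) hold with $\Lambda$ replaced by $L$.*

*Proof.* Put $\delta=e^{-C_1L/2}$, and choose $C_1$ so that $B_L\delta\le1/L$ for all $L\ge1$. Then $1\le\Delta\le\delta^2K$ and $\eta\le\delta$.

*Concentration.* We handle the dependence of $U$ on the data as in [19]. Let $\theta>0$. Suppose that for each possible value $u$ of $U$, a function $V_u$ satisfies
$$\log\mathbb E_{\pi_u}\exp\big(\pm\theta(V_u-\mathbb E_{\pi_u}V_u)\big)\le\theta^2\nu.$$
The Donsker–Varadhan inequality and Lemma 2 give

$$\mathbb E\big|V_U(Y)-\mathbb E_{\pi_U}V_U\big|\le(\Delta+\log2)/\theta+\theta\nu. \tag{23}$$

The same statement holds with $N$ in place of $Y$ and $\pi_t$ in place of $\pi_u$.

To check the hypothesis we use symmetrization. If $|V|\le B_L(a+|Z|)$ for a constant $a\ge0$, then

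$$\mathbb Ee^{\theta(V-\mathbb EV)}\le\mathbb E\cosh(2\theta V)\le\tfrac12\cosh(4\theta B_La)+\tfrac12\mathbb E\cosh(4\theta B_LZ). \tag{24}$$

*Entropy.* Put $Z_u(y)=\sum_x[\operatorname{kl}(y_x,u_x)-w(y_x)]$. By (13), $|\mathbb E_{\pi_u}Z_u|\le CK/L$, and each summand is at most $B_L(1+\operatorname{kl}(y_x,u_x))$ in absolute value. By (24), the exponential tail in (7), and independence under $\pi_u$, we may take $\nu=CB_L^2K$ for any $\theta\le1/(8B_L)$. Using (23) with $\theta=\delta/(8B_L)$ gives
$$\mathbb E|Z_U(Y)|+\mathbb E|Z_t(N)|\le CK/L+CB_L\delta K\le CK/L.$$

Since $\mathbb E_QY=t^*$, we have $\mathbb E_Q\operatorname{kl}(Y_x,U_x)=\mathbb E_Q\operatorname{kl}(Y_x,t^*_x)+\operatorname{kl}(t^*_x,U_x)$. Also $\sum_xw(Y_x)=\sum_xw(N_x)$. Subtracting (9) from (8) therefore gives
$$n\big(H(p^*)-H(p)\big)=\mathbb E_QZ_U(Y)-Z_t(N)-\sum_x\operatorname{kl}(t^*_x,U_x)+W.$$
By (19), the sum on the right is at most $4K/L$. Since $\mathbb EW=0$ and $\mathbb E|W|\le C\sqrt n\log K$, both bounds in (15) follow.

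*Sorted loss.* By Kantorovich duality, for each $u$ there is a $1$-Lipschitz function $f_u$ with $\ell(u,t)=\sum_xf_u(u_x)-\sum_xf_u(t_x)$. Let $h_u$ be the corresponding function from Lemma 3(a). Since $Y$ is a rearrangement of $N$,

$$\ell(U,t)=\sum_x\big[f_U(U_x)-h_U(Y_x)\big]+\sum_x\big[h_U(N_x)-f_U(t_x)\big]. \tag{25}$$

Fix $U=u$, and consider the two sums under $\pi_u$ and $\pi_t$ respectively. We have $\sum_x\sqrt{u_x}\le\sqrt{nK}+\eta K$. So by (12), both means are at most $C(\sqrt{nK/L}+K/L)$ in absolute value.

For $J\sim\mathrm{Poi}(s)$, (12) and $B_L\ge2$ give
$$|h_u(J)-f_u(s)|\le B_L\big(\sqrt{s+1}+|J-s|\big).$$
By (24), the centered log moment generating function of this variable is at most $16\theta^2B_L^2(s+1)$ for $|\theta|\le1/(4B_L)$. Since $\sum_x(u_x+1)\le5n_+$, we may take $\nu=CB_L^2n_+$.

Apply (23) with $\theta=\delta\sqrt{K/n_+}/(4B_L)$. Each sum in (25) deviates from its Poisson mean by at most $C\sqrt{Kn_+}/L$ in expectation. Moreover,
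$$\|U-t^*\|_1\le2\eta\sqrt{nK}+\eta^2K\le3\sqrt{Kn_+}/L.$$
Together these bounds give
$$\mathbb E\,\ell(p^*,p)\le C\Big(\sqrt{\frac K{nL}}+\frac K{nL}\Big).$$
Since $\ell(p^*,p)\le2$, the second term can be absorbed into the first. ∎

*Proof of Theorem 2.* Put $\xi=\sqrt{n_+/K}/R$, so that $\Lambda=\log(e+\xi^{-2})$. By (22), we may assume that $\xi$ is below a small absolute constant. Then $n\le K^3$ and $\xi\ge1/K$, so $\log(e\sqrt n)\le CK\xi^{1/5}$.

Take $\eta=\sqrt\xi$. By (5) and (10),
$$\Delta\le CK\varphi(\xi^{1/4})+4\xi K+CK\xi^{1/5}\le K\xi^{1/6}.$$
Proposition 1 applies with $L=\log(1/\xi)/(6C_1)\asymp\Lambda$.

For a marginal on an invariant partition, replace $Y,N,U,t,t^*$ by their sums over the parts, both in the entropy argument and in the proof of (22). There are at most $K$ parts. The sums of $Y$ are still a rearrangement of those of $N$, and their means under $Q$ are the sums of $t^*$. Under $\pi_u$ the sums are independent Poisson variables. Finally, $\operatorname{kl}$ is subadditive by the log-sum inequality, so the bounds on sums of $\operatorname{kl}$ terms persist. The same proof therefore applies. ∎

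## Appendix E. Proof of Theorem 3 (lower bounds)

Put $\lambda=n/K$ and $k=\lfloor\sqrt\lambda/10\rfloor$. For large $C_0$, condition (16) makes $\lambda$ large and gives

$$\tau:=\log\frac k{2R}\ge\frac{C_0}4\log(e\bar R/R). \tag{26}$$

Draw $\Theta_x$, $x\in\mathcal X$, independently and uniformly from $\{k+1,\dots,2k\}$. Let $p_x=\Theta_x^2/\|\Theta\|_2^2$. It suffices to prove both bounds on average over $\Theta$.

We have $t_x=a\Theta_x^2$, where $a=n/\|\Theta\|_2^2\ge\lambda/(4k^2)\ge25$. Moreover $\lambda/4\le t_x\le4\lambda$ and $p_x\le4/5$. Distinct entries of $t$ differ by at least $2ak\ge5\sqrt\lambda$.

*Step 1: the empirical distribution is far from $p$.* Given $\Theta$, the count $N_x$ is binomial with variance between $\lambda/20$ and $4\lambda$. Its atoms therefore have mass at most $C/\sqrt\lambda$. Together with Chebyshev's inequality, this gives an absolute constant $c_1\in(0,1)$ such that
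$$\mathbb P\big(c_1\sqrt\lambda\le|N_x-t_x|\le4\sqrt\lambda\big)\ge\tfrac12 .$$
On this event $N_x$ is at distance at least $c_1\sqrt\lambda$ from every entry of $t$, and $\operatorname{kl}(N_x,t_x)\ge(\sqrt{N_x}-\sqrt{t_x})^2\ge c_1^2/24$. Using (9) for the entropy, we obtain

$$\mathbb E\,\ell(\hat p,p)\ge\frac{c_1}2\sqrt{\frac Kn},\qquad\mathbb E\big[H(p)-H(\hat p)\big]\ge\frac{c_1^2}{48}\,\frac Kn. \tag{27}$$

*Step 2: two posterior samples nearly agree.* Given the data, draw $Y$ and $Y'$ independently from $Q$. Write $Y=gN$ and $Y'=g\sigma N$ with $g,\sigma\in G$. Taking square roots coordinatewise,
$$\sqrt a\,\|\sigma\Theta-\Theta\|_2\le\|\sqrt{Y'}-\sqrt Y\|_2+2\|\sqrt N-\sqrt t\|_2 .$$
By (7), $\mathbb E\|\sqrt{Y'}-\sqrt Y\|_2^2\le2K$ and $\mathbb E\|\sqrt N-\sqrt t\|_2^2\le K$. Hence $\mathbb E\|\sigma\Theta-\Theta\|_2^2\le12K/25\le K$.

For a fixed permutation $g'$, on the other hand,
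$$\mathbb E\exp\big(-\|g'\Theta-\Theta\|_2^2\big)\le(2/k)^{K-\operatorname{cyc}(g')}.$$
To see this, drop one term from each cycle and integrate along the remaining path, using $\sum_{j\in\mathbb Z}e^{-j^2}<2$. It follows that
$$\mathbb E\Big[\tau\big(K-\operatorname{cyc}(\sigma)\big)-\|\sigma\Theta-\Theta\|_2^2\Big]\overset{(a)}{\le}\log\sum_{g'\in G}R^{\operatorname{cyc}(g')-K}\overset{(b)}{\le}K\log(\bar R/R)+CK.$$
In (a) we used Jensen's inequality and bounded the exponential at $\sigma$ by its sum over $G$. In (b) the sum equals $(\bar R/R)^Ks_G(R)$, and we used Theorem 1 with $\rho=1$.

The permutation $\sigma$ moves at most $2(K-\operatorname{cyc}(\sigma))$ points. Let $\gamma_x$ be the conditional probability, given the data, that $Y_x\ne Y'_x$. Then (26) gives

$$\gamma:=\frac1K\sum_x\mathbb E\gamma_x\le\frac{C\log(e\bar R/R)}\tau\le\frac C{C_0}. \tag{28}$$

*Step 3: the PML is close to the empirical distribution.* By (7) and Cauchy–Schwarz,
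$$\mathbb E_Q|Y_x-t_x^*|\le\mathbb E_{Q\otimes Q}|Y_x-Y'_x|\le\sqrt{2\gamma_xt_x^*}.$$
Summing over $x$ and taking expectations gives $\mathbb E\,\ell(p^*,\hat p)\le\sqrt{2\gamma K/n}$.

Put $V=\operatorname{kl}(Y_x,t^*_x)$. The same display and $\operatorname{kl}(j,s)\le(j-s)^2/s$ give $\mathbb E_Q\sqrt V\le\sqrt{2\gamma_x}$; if $t^*_x=0$, then $V=0$. The tail bound in (7) gives $\mathbb E_QV^2\le4$. By Hölder's inequality,
$$\mathbb E_QV\le(\mathbb E_Q\sqrt V)^{2/3}(\mathbb E_QV^2)^{1/3}\le2\gamma_x^{1/3}.$$
By (8) and concavity, $\mathbb E[H(p^*)-H(\hat p)]\le2\gamma^{1/3}K/n$.

For large $C_0$, (28) makes these two bounds at most half of the corresponding bounds in (27). The theorem follows. ∎

## Appendix F. Proof of Theorem 4 (sublinear sample complexity)

*Condition 4 implies condition 3.* Fix $r>1$. The function $\iota(A)-|A|\log r$, with $\iota$ as in Appendix A, is submodular. Its minimizers are therefore closed under union. The largest minimizer $A$ is unique, and hence $G$-invariant. Comparison with the empty set gives $|G^A|\le r^{|A|}$, so $|A|=o(K)$.

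For every $B\subseteq\mathcal X\setminus A$ we have $\iota(A\cup B)-\iota(A)\ge|B|\log r$. Thus the group $G'$ induced by $G_{(A)}$ on $\mathcal X\setminus A$ has $R(G')\ge r$. For each fixed positive integer $k$, Theorem 1 gives
$$\log s_G(k)\le|A|\log k+\log s_{G'}(k)\le o(K)+CK\varphi(k/r).$$
Since $r$ is arbitrary, $\log s_G(k)=o(K)$. By (18), $\log T_G(\lambda K)\le\lambda K/k+o(K)$ for every such $k$. This is condition 3.

*Condition 3 implies conditions 1 and 2.* Fix $\varepsilon\in(0,1)$. By (22), there is $\lambda\ge1$, depending only on $\varepsilon$, such that both errors are at most $\varepsilon$ for $n\ge\lambda K$.

Fix $L\ge1$ and choose $\eta$ with $4\eta^2=\frac12e^{-C_1L}$. By condition 3, for large $K$ we have $\Delta\le Ke^{-C_1L}$ for all $n\le\lambda K$. Proposition 1 then bounds both sample complexities by $C\varepsilon^{-2}(K/L+\log^2K)$. Since $L$ is arbitrary, they are $o(K)$.

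*Each of conditions 1 and 2 implies condition 4.* Suppose condition 4 fails. Then there are $r>1$ and $\alpha>0$ such that, along a subsequence, some invariant set $A$ has $|A|\ge\alpha K$ and $|G^A|\le r^{|A|}$.

If $p$ is supported on $A$, then so is $p^*$, because $np^*=\mathbb E_QY$. Hence $p^*$ is a $G^A$-PML distribution. Apply Theorem 3 to $G^A$ with
$$n=\big\lceil|A|\,r^2(er)^{C_0}\big\rceil\ge\alpha K.$$
At this sample size, both worst-case errors are at least a positive constant that depends only on $r$. So conditions 1 and 2 both fail. ∎
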